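# A Short Global Analysis of the Deflation-Inflation Method for MAX CUT

Claude

*Autonomous unpublished manuscript*

## Abstract

The greedy *deflation-inflation* method of Gurvits and Yianilos is analyzed by an elementary argument. Take any $n$-vertex graph with nonnegative weights and any $0<\epsilon\le1$. When the barrier weight is halved between phases, fewer than $768\,n/\epsilon$ exact diagonal updates yield random cuts whose expected weight is within a factor $1+\epsilon$ of the Goemans-Williamson guarantee. This proves their main theorem, removes its factor $\log 1/\epsilon$, and makes the dependence on $n$ explicit. The proof rests on one trace identity for the current covariance matrix rescaled to unit diagonal. The same identity gives an $O((n/\epsilon)\log(n/\epsilon))$ bound when the barrier weight is never changed.

*Keywords:* Semidefinite programming, MAX CUT, Bregman distance, Kullback-Leibler distance, greedy coordinate descent, diagonal scaling.

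## 1 Introduction

The semidefinite relaxation of MAX CUT minimizes $C\bullet Y=\operatorname{tr}CY$ over matrices $Y\succeq0$ with unit diagonal, where $C$ is the weighted adjacency matrix of a graph. Goemans and Williamson [7] showed that an optimal $Y$ can be rounded to a random cut whose expected weight is at least $0.87856$ of the maximum.

Gurvits and Yianilos [8] solve the relaxation by adjusting diagonal entries one at a time. They keep a matrix $S\succ0$ that agrees with $C$ off the diagonal, choose a barrier weight $\mu>0$, and apply the rule

$$S_{ii}:=S_{ii}-\frac1{(S^{-1})_{ii}}+\mu .$$

Cuts are read from the signs of a normal vector with covariance $S^{-1}$. The rule is a Bregman projection [3], and is a case of the iterative proportional scaling of normal densities studied by Speed and Kiiveri [11]. Closely related coordinate methods were later developed by Dong [6] and by Buchheim, Montenegro and Wiegele [4].

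The main theorem of [8], theorem 2 there, concerns the greedy choice of $i$ under a suitable schedule for $\mu$. It states that $O(1/\epsilon\,\log1/\epsilon)$ updates bring the expected cut within a factor $1+\epsilon$ of the Goemans-Williamson value. The dependence on $n$ is suppressed. The argument is a sketch in two stages, outside and inside a unit Kullback-Leibler (KL) ball about the regularized optimum. It draws on self-concordance [10] and on four lemmas stated without proof: an eigenvalue bound for that optimum, two Schur product inequalities, and a comparison of diagonal error with KL distance. We know of no other proof.

This paper gives a complete proof, consisting of propositions 1 and 2 and a count. It uses none of those tools and never refers to the regularized optimum. Instead we compare the iterate with *its own inverse rescaled to unit diagonal*. Call that matrix $X$. Its duality gap is the usual barrier term plus an error that is quadratic in the diagonal error, so a diagonal error of order $\sqrt\epsilon$ is enough. A single bound on this gap shows both that $X$ is nearly optimal and that the next phase is short. The resulting bound is $O(n/\epsilon)$.

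Several ingredients are borrowed. Proposition 1 is the Pythagorean identity of [8], proved again here. The geometric schedule, the count of updates by KL decrease, and the observation that diagonal factors do not affect the cuts are also from [8]. Counts of this kind give the short analyses of Sinkhorn balancing in [1, 5]. Using the duality gap of one phase to bound the work of the next is standard for barrier methods [2, section 11.5]. Lee and Padmanabhan [9] normalize $C$ as we do and restore feasibility by diagonal rescaling, with a loss linear in the violation. Our contribution is the quadratic estimate in proposition 2 and its use in place of the rest of the analysis.

## 2 The Basic Framework

Let $C$ be symmetric with zero diagonal and nonnegative entries, not all zero. Scale it so that $\sum_{i,j}C_{ij}=n$. Call $Y$ *feasible* if $Y\succeq0$ and $Y$ has unit diagonal. Its value in the relaxation is

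$$v(Y)\triangleq\frac12\sum_{i<j}C_{ij}(1-Y_{ij})=\frac{n-C\bullet Y}{4}.$$

The maximum $v^*$ over feasible $Y$ is at least the weight of every cut, and $v^*\ge v(I)=n/4$.

The only result we quote is the rounding theorem of [7]: *if $Y$ is feasible, then the sign pattern of a zero-mean normal vector with covariance $Y$ is a cut of expected weight at least $\gamma\,v(Y)$*, where $\gamma=\min_{0<\theta\le\pi}\frac{2\theta}{\pi(1-\cos\theta)}>0.87856$.

It is convenient to work with $t=1/\mu$ and $A=tS$. Say that $A$ is *at level $t$* if $A\succ0$ and $A-tC$ is diagonal. Throughout, $P\triangleq A^{-1}$. The diagonal update at $i$ becomes

$$A_{ii}:=A_{ii}+1-1/P_{ii},\tag{1}$$

and halving $\mu$ while keeping $S$ replaces $(A,t)$ by $(2A,2t)$. For $A,Y\succ0$ define

$$B(A,Y)\triangleq A\bullet Y-\log\det(AY)-n .$$

This is twice the KL distance $D(N_Y\|N_P)$ between the zero-mean normal densities with covariances $Y$ and $P$. It is nonnegative, being the sum of $\lambda-1-\log\lambda$ over the eigenvalues $\lambda>0$ of $AY$. Finally, the *gain* at $i$ is

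$$g_i\triangleq 1/P_{ii}-1+\log P_{ii}\ \ge0 .$$

**Proposition 1** *The update at $i$ keeps $A$ at its level, and lowers $B(A,Y)$ by exactly $g_i$ for every feasible $Y\succ0$.*

**proof:** Put $s=1-1/P_{ii}$ and $u=A^{-1/2}e_i$, so that $u^Tu=P_{ii}$. The updated matrix is $A^{1/2}(I+suu^T)A^{1/2}$. The middle factor has one eigenvalue $1+sP_{ii}=P_{ii}>0$, and the others are $1$. So $A$ stays positive definite and $\log\det A$ changes by $\log P_{ii}$. Since $Y_{ii}=1$, the term $A\bullet Y$ changes by $s$. The change in $B$ is $s-\log P_{ii}=-g_i$. $\square$

The greedy rule of [8] takes the update that most reduces KL distance. By proposition 1 it selects an index of largest gain, whichever feasible $Y\succ0$ serves as the target.

Next we rescale $P$ to unit diagonal:

$$h_i\triangleq P_{ii}^{-1/2}-1,\qquad H\triangleq\operatorname{Diag}(h_i),\qquad X\triangleq(I+H)P(I+H).$$

Then $X\succ0$ is feasible. Positive diagonal factors do not change signs, so $P$ and $X$ generate the same distribution of cuts. The following proposition describes $X$ when no large gain remains.

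**Proposition 2** *Suppose $A$ is at level $t\ge1$ and every gain is at most $1/(16t)$. Then $A\bullet X\le2n$, and:*

1. $v(X)\ge(1-2/t)\,v^*$;
2. $B(2A,X)\le3n$.

**proof:** Let $g\le1/16$ be the largest gain. Substituting $1/P_{ii}=(1+h_i)^2$ gives

$$g_i=h_i^2+2\big(h_i-\log(1+h_i)\big),\tag{2}$$

and both terms are nonnegative. Hence $|h_i|\le\sqrt g\le1/4$ and $P_{ii}\le16/9<2$. Since $P\succ0$, every entry of $P$ is less than $2$ in absolute value.

Expanding $X$ and using $AP=PA=I$, we obtain the key identity

$$A\bullet X=n+2\operatorname{tr}H+A\bullet(HPH).\tag{3}$$

The entries of $HPH$ are at most $2g$ in absolute value. Those of $X$ are at most $1$, so $\operatorname{tr}A=A\bullet X-t\,C\bullet X\le A\bullet X+tn$. Therefore

$$A\bullet(HPH)\le2g\sum_{i,j}|A_{ij}|=2g(\operatorname{tr}A+tn)\le2g(A\bullet X+2tn).\tag{4}$$

Now $g\le1/(16t)$ and $t\ge1$, so Eq-3 and Eq-4 give

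$$A\bullet X\le n+\frac n2+\frac{A\bullet X}{8}+\frac n4 ,$$

which is $A\bullet X\le2n$.

For part 1, let $Y$ be feasible. Then $X-Y$ has zero diagonal and $A\bullet Y\ge0$, so

$$4t\big(v(Y)-v(X)\big)=t\,C\bullet(X-Y)=A\bullet(X-Y)\le2n\le8v^* .$$

For part 2, note that $\det(2AX)=\prod_i(2/P_{ii})\ge1$. Hence $B(2A,X)\le4n-n=3n$. $\square$

## 3 Global Analysis

Let $D$ be the diagonal matrix of row sums of $C$. Then $\operatorname{tr}D=n$, and $D+C\succeq0$ because $x^T(D+C)x=\sum_{i<j}C_{ij}(x_i+x_j)^2$. The algorithm starts from $t=1$ and $A=I+D+C$, and repeats the following *phase*:

1. While the largest gain exceeds $1/(16t)$, apply Eq-1 at an index of largest gain.
2. If $t\ge4/\epsilon$, stop. Otherwise replace $(A,t)$ by $(2A,2t)$.

**Theorem 1** *For every $n$-vertex graph with nonnegative weights, not all zero, and every $0<\epsilon\le1$, the algorithm stops after fewer than $768\,n/\epsilon$ diagonal updates. The sign pattern of a zero-mean normal vector with covariance $A^{-1}$ is then a cut of expected weight at least $\gamma\,v^*/(1+\epsilon)$.*

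**proof:** Each phase begins with $B(A,Y)\le3n$ for some feasible $Y\succ0$. In the first phase take $Y=I$: here $A\succeq I$ and $\operatorname{tr}A=2n$, so $B(A,I)\le n$. In a later phase take for $Y$ the matrix $X$ from the end of the preceding phase, and apply part 2 of proposition 2.

Hold this $Y$ fixed during the phase. By proposition 1, each update at level $t$ lowers the nonnegative quantity $B(A,Y)$ by more than $1/(16t)$. So the phase has at most $48nt$ updates. The levels are $1,2,4,\dots,T$ with $4/\epsilon\le T<8/\epsilon$, and the total is less than $96nT<768\,n/\epsilon$.

At termination, part 1 of proposition 2 gives $v(X)\ge(1-\epsilon/2)v^*\ge v^*/(1+\epsilon)$. The rounding theorem applied to $X$ completes the proof. $\square$

This establishes theorem 2 of [8], with $O(1/\epsilon)$ in place of $O(1/\epsilon\,\log1/\epsilon)$.

We remark that the particular start and schedule matter little. From any other matrix $A_0$ at level $1$, the first phase has at most $16B(A_0,I)$ updates, a number independent of $\epsilon$. Doubling may be replaced by multiplication by any $\rho\in(1,2]$, since

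$$B(\rho A,X)\le n\big(2\rho-\log(\rho/2)-1\big)\le3n .$$

The total is then $O\big(n/(\epsilon(1-1/\rho))\big)$. For the ratio $1/\rho=1-c/n$ proposed in [8], this is $O(n^2/\epsilon)$.

The factor $n$ in theorem 1 cannot be avoided from our starting matrix. If the graph is a perfect matching with unit weights, then $v^*=n/2$. An edge whose endpoints have not been updated keeps correlation $-1/2$ and is cut with probability $2/3$. After $k$ updates the expected cut is thus at most $(n+k)/3$, and for $\epsilon\le1/10$ the guarantee requires $k\ge n/6$.

## 4 Analysis Without Scheduling

The sketch in [8] also brings the iterate within any fixed power of $\epsilon$ of the regularized optimum. Theorem 1 does not need this, but it too follows from Eq-3, and no schedule is required.

Fix $t\ge1$, and let $P_t$ minimize $t\,C\bullet Y-\log\det Y$ over feasible $Y\succ0$. It exists because the feasible set is compact and the objective tends to infinity at its singular members.

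**Theorem 2** *Let $C$ be as above, $t\ge1$ and $0<\delta\le1$. Starting from $A=I+t(D+C)$, any $N\ge16tn+9tn\log(tn/\delta)$ greedy updates at level $t$ give $B(A,P_t)\le\delta$. Every gain is then at most $\delta$.*

**proof:** For $A$ at level $t$ and feasible $Y\succ0$, the distance $B(A,Y)$ differs from $t\,C\bullet Y-\log\det Y$ by a term independent of $Y$. So $\Delta\triangleq B(A,P_t)$ is the minimum of $B(A,Y)$ over such $Y$. Initially $\Delta\le B(A,I)\le tn$. By proposition 1 each update lowers $\Delta$ by its gain. Hence no gain exceeds $\Delta$, and at most $16tn$ updates have gain above $1/16$.

Consider any other update, with gain $g\le1/16$. Eq-2, Eq-3 and Eq-4 were derived using only this bound. They give $A\bullet X\le3n/2+A\bullet X/8+tn/4$, so $A\bullet X\le2tn$. Since $\det(AX)=\prod_i(1+h_i)^2$, the same three equations give

$$\Delta\le B(A,X)=\sum_i2\big(h_i-\log(1+h_i)\big)+A\bullet(HPH)\le ng+8tng\le9tng .$$

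This update therefore multiplies $\Delta$ by at most $1-1/(9tn)$. There are at least $9tn\log(tn/\delta)$ such updates, so finally $\Delta\le\delta$. $\square$

Taking $t=4/\epsilon$ and $\delta=1/(16t)$ meets the hypothesis of proposition 2. So the cut guarantee of theorem 1 is also reached in $O((n/\epsilon)\log(n/\epsilon))$ greedy updates at a single level. The same order suffices to make $B(A,P_t)$ smaller than any fixed power of $\epsilon$.

## 5 Concluding Remarks

The matrix $X$ appears only in the analysis. The algorithm needs just the diagonal of $A^{-1}$. If the whole inverse is maintained by rank-one corrections, an update costs $O(n^2)$ operations on real numbers, and the algorithm of theorem 1 costs $O(n^3/\epsilon)$. We have not considered finite precision.

The proof of theorem 1 uses greediness only to ensure that each update has gain above $1/(16t)$. Any rule that selects such an index, whenever one exists, obeys the same bound. We do not know whether the dependence on $\epsilon$ is tight for the greedy rule.
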